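# The Mean Dimension of Approximately Equivariant Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can be made approximately equivariant by feeding it learned fields that do not transform with the data. It has been unclear how many such *fixed inputs* a given operator needs: the bound that accompanied the method is super-exponential, whereas experiments need only a few. We answer this question for decoders that, like CNNs, are local and Lipschitz in the fixed inputs. The answer is the metric mean dimension $D$ of the orbit of the operator. On every countably infinite amenable group, $k$ fixed inputs represent the operator exactly if $k>D$, and cannot if $k<D$. This follows from a two-sided estimate, with universal constants, relating the number of inputs, the accuracy and the Lipschitz constant. On $\mathbb R^d$, with fixed inputs of bandwidth $B$, the threshold is $kB^d=D$. The same number is the statistical cost of broken symmetry. A single learner based on fixed inputs has log-loss regret at most $(D/2+o(1))\log n$ per site after $n$ tasks, which is optimal for identifiable finite-dimensional local rules.

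## 1 Introduction

Many spatial prediction problems combine a law that is the same everywhere with local conditions that are not. Equivariant architectures capture the law, but cannot express the conditions unless these are observed. Ashman et al. (2024) proposed a general remedy: write a non-equivariant operator as
$$T(u)\approx E(u,t_1,\dots,t_k),$$
where $E$ is equivariant and $t_1,\dots,t_k$ are learned functions held fixed across tasks. This construction includes positional embeddings and relaxed convolutions, and it improves several families of neural processes.

The number $k$ is poorly understood. For nonlinear operators, the bound of Ashman et al. is super-exponential in the dimension of a discretisation, and there is no accompanying lower bound. In their experiments, the first fixed input provides most of the gain. They ask how the required number depends on $T$, and suggest that the equivariance error $\|Tg-gT\|$ may be the relevant quantity.

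Their theorem allows arbitrary continuous maps on a Hilbert space. We study the question for decoders with two properties of the CNNs used in practice: they are local, and they respond stably to perturbations of the fixed inputs. Our contributions are the following.

1. We bound the best Lipschitz constant from both sides, for every number of inputs and every accuracy (Theorem 1). This identifies the number of inputs needed for exact representation with a mean dimension (Corollary 1), and gives its growth with the accuracy in general (Corollary 2). The equivariance error turns out to govern the Lipschitz constant and to carry no information about the number of inputs needed for exact representation.
2. We prove a sharp threshold for off-the-grid models, in which the number of inputs trades against their bandwidth (Theorem 2).
3. We show that the same dimension is the optimal coefficient in the regret of learning the operator, and that models with fixed inputs attain it adaptively (Theorem 3).

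## 2 Background

Unless stated otherwise, $G$ is a countably infinite group with identity $e$, such as $\mathbb Z^d$ or a crystallographic group. It acts on functions on $G$ by $(ga)(x)=a(g^{-1}x)$, so that $(x^{-1}a)(v)=a(xv)$. Vectors carry the maximum norm, functions carry the supremum norm, and logarithms are to base two.

### 2.1 Local Operators

Inputs lie in a compact metrisable $G$-space $\mathcal U$. The main example is $([-1,1]^c)^G$ with the product topology, which holds gridded embeddings of a context set. An operator is a map $T\colon\mathcal U\to\ell^\infty(G)$. Several output channels, such as a predictive mean and variance, are covered by adjoining the channel index to $\mathcal U$.

The *rule* of $T$ at $x\in G$ is the function $T_x(u)=T(xu)(x)$. Thus $T(u)(x)=T_x(x^{-1}u)$, and $T$ is equivariant exactly when all its rules coincide. The *equivariance error* is
$$\Delta=\sup_{g,u}\|T(gu)-gT(u)\|=\sup_{x,y}\|T_x-T_y\|.$$

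**Definition 1 (Local operator).** $T$ is *local* if $K=\{T_x:x\in G\}$ is a totally bounded subset of $C(\mathcal U)$.

In the main example, this says that the rules are uniformly bounded and equicontinuous. In particular, distant inputs have uniformly little influence.

### 2.2 Equivariant Decoders

A list of $k\ge1$ fixed inputs is a point of $\mathcal Z_k=([0,1]^k)^G$, which also carries the product topology.

**Definition 2 (Decoder).** A *decoder* is a map
$$E(u,t)(x)=\varphi(x^{-1}u,x^{-1}t),\qquad \varphi\in C(\mathcal U\times\mathcal Z_k).$$
Its *sensitivity* is the least $L\in[0,\infty]$ such that $|\varphi(u,s)-\varphi(u,s')|\le L\|s-s'\|$ for all $u$ and all $s\ne s'$.

Decoders satisfy $E(gu,gt)=gE(u,t)$. Every ReLU group CNN is a decoder of finite sensitivity. Conversely, in the main example, a decoder of sensitivity $L$ is a uniform limit of ReLU group CNNs of sensitivity at most $L$. To see this, freeze the coordinates outside a large window and, with $C$ large, minimise $\varphi(u',s')+C\|u-u'\|+L\|s-s'\|$ over a fine finite net of pairs $(u',s')$.

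The bound $\|T-E(\cdot,t)\|\le\eta$ is equivalent to
$$\|T_x-\varphi(\cdot,x^{-1}t)\|\le\eta\quad\text{for all }x\in G. \tag{1}$$
Since $\{\varphi(\cdot,s):s\in\mathcal Z_k\}$ is compact, only local operators can be approximated arbitrarily well in this way.

### 2.3 Metric Mean Dimension

For finite $V\subset G$, a nonempty finite set $F$ is *$(V,\delta)$-invariant* if $|FV\setminus F|\le\delta|F|$. The group is *amenable* if such sets exist for all $V$ and $\delta>0$. We write $F\to G$ for limits along increasingly invariant sets, such as growing cubes in $\mathbb Z^d$.

The *patterns* of shape $F$ are the tuples $(T_{xg})_{g\in F}$, for $x\in G$, compared in the maximum metric. Let $N(F,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover them. The Ornstein–Weiss lemma states that $f(F)/|F|$ converges whenever $f\ge0$ is monotone, subadditive and translation invariant (Lindenstrauss and Weiss, 2000, Theorem 6.1). It applies to $f=\log N(\cdot,\varepsilon)$.

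**Definition 3 (Entropy and mean dimension).** For $T$ local and $G$ amenable, set
$$h(\varepsilon)=\lim_{F\to G}\frac{\log N(F,\varepsilon)}{|F|},\qquad D(T)=\limsup_{\varepsilon\to0}\frac{h(\varepsilon)}{\log(1/\varepsilon)}.$$

The function $h$ is finite and nonincreasing. The number $D(T)$ is the upper metric mean dimension of the orbit closure of $(T_x)_{x\in G}$, in the form used for shift spaces by Gutman and Śpiewak (2020). It measures how the rules vary across space and ignores how complicated each rule is. In particular, it vanishes for every local equivariant operator.

## 3 Optimal Equivariant Decomposition of Non-Equivariant Operators

We first state the main estimate and prove its lower bound. We then derive the upper bound from a coding lemma, whose proof is in Appendix A.

**Setup.** Let $G$ be amenable, and let $T$ be local with $\Delta>0$. Let $\Lambda_k(\eta)$ be the infimum of the sensitivities of decoders $E$ for which some $t\in\mathcal Z_k$ gives $\|T-E(\cdot,t)\|\le\eta$. Write $\varepsilon_j=2^{-j}\Delta$ and $h_j=h(\varepsilon_j)$.

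**Theorem 1 (Inputs, accuracy and sensitivity).** *For every $k\ge1$ and $0\le\eta<\Delta/2$,*
$$\frac12\sup_{2\eta<\varepsilon\le\Delta}(\varepsilon-2\eta)\,2^{h(\varepsilon)/k}\;\le\;\Lambda_k(\eta)\;\le\;512\int_{\eta/8}^{\Delta}2^{h(\varepsilon)/k}\,d\varepsilon .$$

The case $\eta=0$ is exact representation by one decoder and one list of fixed inputs. Section 5 shows that each side gives the correct order for some operator.

**Lemma 1 (Finite windows).** *Let $E$ have sensitivity $L<\infty$, and let $r,\delta>0$. There is a finite $V\ni e$ such that $\max_V|s-s'|\le r$ implies $\|\varphi(\cdot,s)-\varphi(\cdot,s')\|\le Lr+\delta$.*

*Proof.* Otherwise, take counterexamples $(u_n,s_n,s_n')$ for windows increasing to $G$. A limit point satisfies $\|s-s'\|\le r$ and $|\varphi(u,s)-\varphi(u,s')|\ge Lr+\delta$, a contradiction. ∎

*Proof of the lower bound.* Suppose that (1) holds with sensitivity $L<\infty$, and let $2\eta<\varepsilon\le\Delta$. Put $q=\lfloor L/(\varepsilon-2\eta)\rfloor+1$. Apply Lemma 1 with $r=1/q$ and $\delta=\varepsilon-2\eta-L/q>0$.

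Cut $[0,1]$ into $q$ equal intervals. If $x^{-1}t$ and $y^{-1}t$ fall into the same intervals throughout $FV$, then the patterns of shape $F$ at $x$ and $y$ are within $\varepsilon$. Hence $N(F,\varepsilon)\le q^{k|FV|}$, and so $2^{h(\varepsilon)/k}\le q$. By (1), we also have $L\ge\Delta-2\eta\ge\varepsilon-2\eta$. Therefore $q\le 2L/(\varepsilon-2\eta)$. ∎

For functions $a,b$ on $G$, say that $a$ *determines* $b$ if there is a finite window $V$ such that $b(x)=b(y)$ whenever $a(xv)=a(yv)$ for all $v\in V$. In other words, $b$ can be read from $a$ locally, without knowing one's position.

**Lemma 2 (One equivariant code for all accuracies).** *Let $0\le\gamma_1\le\gamma_2\le\cdots$ tend to infinity. There are a function $\beta\colon G\to\{0,1\}^{\mathbb N}$, functions $\tau_j\colon G\to K$ and positive integers*
$$b_j\le h_j+\gamma_j+4$$
*such that, for every $j\ge1$, the first $b_j$ bits of $\beta$ determine $\tau_j$, and $\|\tau_j(x)-T_x\|\le2\varepsilon_j$ for all $x$.*

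Concatenating separate codes for the different accuracies would cost $h_1+\dots+h_j$ bits, which is typically quadratic in $j$. The coarse bits must therefore be reused. The difficulty is that finer accuracies approach their entropy only on larger windows, whereas each coarse accuracy must remain readable from a bounded window. Lemma 2 achieves both, at an extra cost $\gamma_j$ that grows as slowly as we wish.

*Proof of the upper bound.* Assume that the integral is finite. Let $m$ be the least integer with $2\varepsilon_m\le\eta$. If $\eta=0$, put $m=\infty$ and $\varepsilon_\infty=0$. Since $h$ is nonincreasing and $\varepsilon_{m+1}\ge\eta/8$,
$$\Sigma:=\sum_{j=1}^m\varepsilon_j2^{h_j/k}\le2\int_{\eta/8}^\Delta2^{h(\varepsilon)/k}\,d\varepsilon .$$
Choose $j_1<j_2<\cdots$ so that the terms with $j\ge j_r$ sum to at most $4^{-r}\Sigma$, and let $\gamma_j=\#\{r:j_r\le j\}$. Then $\sum_{j\le m}\varepsilon_j2^{h_j/k+\gamma_j}\le2\Sigma$.

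Apply Lemma 2 and put $n_j=\lceil b_j/k\rceil$. As $n_j\le1+(h_j+\gamma_j+3)/k$,
$$M:=\sum_{j=1}^m\varepsilon_j2^{n_j}\le32\Sigma .$$

*The fixed inputs.* Deal the bits of $\beta(x)$ cyclically into $k$ sequences $\sigma_1(x),\dots,\sigma_k(x)$. For a binary sequence $\sigma$, let $[\sigma]_j$ be the integer whose binary digits are the first $n_j$ bits of $\sigma$. Define
$$t_l(x)=\frac1M\sum_{j=1}^m\varepsilon_j\,[\sigma_l(x)]_j\in[0,1].$$
Every $[\,\cdot\,]_j$ is nondecreasing in the lexicographic order, so the terms of $t_l(x)-t_l(y)$ cannot cancel. Consequently, $|t(x)-t(y)|<\varepsilon_j/M$ forces $\beta(x)$ and $\beta(y)$ to agree in their first $b_j$ bits.

*The decoder.* Let $V_j$ be a window through which these bits determine $\tau_j$, and set
$$\rho(s,s')=\sup_{1\le j\le m}\min\Big\{\varepsilon_j,\;M\max_{V_j}|s-s'|\Big\}. \tag{2}$$
This is a pseudometric with $\rho(s,s')\le M\|s-s'\|$. It is continuous in the product topology because $\varepsilon_j\to0$.

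If $\rho(x^{-1}t,y^{-1}t)<\varepsilon_j$ with $1\le j\le m$, then $\tau_j(x)=\tau_j(y)$, and so $\|T_x-T_y\|\le4\varepsilon_j$. For $j=0$, both of these inequalities always hold. Taking the supremum of the $j\le m$ for which the first inequality holds gives
$$\|T_x-T_y\|\le8\rho(x^{-1}t,y^{-1}t)+4\varepsilon_m. \tag{3}$$
Following McShane (1934), define
$$\varphi(u,s)=2\varepsilon_m+\inf_{y\in G}\big[T_y(u)+8\rho(s,y^{-1}t)\big]. \tag{4}$$
The rules are equicontinuous and $|\varphi(u,s)-\varphi(u,s')|\le8\rho(s,s')$. Hence $\varphi$ is continuous, with sensitivity at most $8M\le256\Sigma$. At $s=x^{-1}t$, (3) shows that the infimum lies between $T_x(u)-4\varepsilon_m$ and $T_x(u)$. Thus (1) holds, since $2\varepsilon_m\le\eta$. ∎

Let $k(T)$ be the least $k\ge1$ with $\Lambda_k(0)<\infty$, or $\infty$ if there is none.

**Corollary 1 (Exact representation).** *We have $D(T)\le k(T)\le\lfloor D(T)\rfloor+1$. In particular, $k(T)=\lceil D(T)\rceil$ whenever $D(T)$ is finite and not an integer.*

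*Proof.* If $\Lambda_k(0)<\infty$, then $h(\varepsilon)\le k\log(2\Lambda_k(0)/\varepsilon)$ for $\varepsilon\le\Delta$. If $k>D(T)$, then for some $\theta<1$ we have $2^{h(\varepsilon)/k}\le\varepsilon^{-\theta}$ for all small $\varepsilon$, so the integral converges. ∎

When $D(T)=\infty$, the number of inputs must grow with the accuracy if the sensitivity is to stay bounded. Let $k_\eta$ be the least number of inputs that achieves error $\eta$ with sensitivity at most $2^{11}\Delta$.

**Corollary 2 (Growth of the number of inputs).** *For $0<\eta\le\Delta/4$,*
$$\frac{\kappa(4\eta)}{13}\le k_\eta\le2\kappa(\eta/8)+1,\qquad\text{where}\quad\kappa(\eta)=\sup_{\eta\le\varepsilon\le\Delta}\frac{h(\varepsilon)}{\log(2\Delta/\varepsilon)}.$$

*Proof.* If $k=\lfloor2\kappa(\eta/8)\rfloor+1$, the integrand in Theorem 1 is at most $(2\Delta/\varepsilon)^{1/2}$. Hence $\Lambda_k(\eta)\le1024\sqrt2\,\Delta<2^{11}\Delta$. For $4\eta\le\varepsilon\le\Delta$, the lower bound gives $h(\varepsilon)/k_\eta\le\log(2^{13}\Delta/\varepsilon)\le13\log(2\Delta/\varepsilon)$. ∎

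**The role of the equivariance error.** At error $\eta>0$, every decoder has sensitivity at least $\Delta-2\eta$, and enough inputs achieve $2^{11}\Delta$. So $\Delta$ measures how strongly the fixed inputs must act. It does not measure how many are needed. Replacing each $T_x$ by $T_e+\lambda(T_x-T_e)$, with $\lambda>0$, multiplies $\Delta$ by $\lambda$ and leaves $D(T)$ and $k(T)$ unchanged.

**The role of the assumptions.** Without finite sensitivity, one input always represents $T$ exactly. In the proof above, take $k=1$, $m=\infty$ and $\gamma_j=j$. Replace the weights $\varepsilon_j/M$ in $t$ by $w_j=2^{-j-n_j}$, and replace $M$ in (2) by $\varepsilon_j/w_j$.

Without amenability, one input suffices even with finite sensitivity. Seward (2014, Theorem 1.2) shows that every continuous action of a countable non-amenable group on a compact metrisable space is a factor of a subshift over a finite alphabet. Apply this to the orbit closure of $(T_x)_x$, place the alphabet in $[0,1]$, and let $t$ be a preimage of $(T_x)_x$. For suitable windows $V_j$ and large $M$, (3) holds with $m=\infty$, and (4) gives $k(T)=1$.

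### 3.1 Off-the-Grid Models

Now let $G=\mathbb R^d$. Let $\mathcal Z_{k,B}$ consist of the continuous functions $\mathbb R^d\to[0,1]^k$ with spectrum in $[-B/2,B/2]^d$, where frequency $\xi$ corresponds to $\exp(2\pi i\,\xi\cdot x)$. This space is compact under locally uniform convergence. Define decoders as before, with $\mathcal Z_{k,B}$ in place of $\mathcal Z_k$.

By Bernstein's inequality, an operator represented with finite sensitivity has rules that depend Lipschitz continuously on $x$. For local operators with this property, define $h$ and $D(T)$ using cubes $F$ and their volume. The covering numbers are finite by the Arzelà–Ascoli theorem, and the limit exists by subadditivity.

**Theorem 2 (Inputs against bandwidth).** *Let $T$ be a local operator on $\mathbb R^d$ such that $x\mapsto T_x$ is Lipschitz. If $kB^d>D(T)$, then $T=E(\cdot,t)$ for some $t\in\mathcal Z_{k,B}$ and some decoder of finite sensitivity. If $kB^d<D(T)$, no such representation exists.*

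The proof is in Appendix B.

### 3.2 Learning With Fixed Inputs

Return to a countably infinite amenable $G$, and let $P$ be a $G$-invariant law on $\mathcal U$. On a finite region $F$, task $i$ consists of an input $u_i\sim P$ and outputs
$$y_i(x)=T(u_i)(x)+\xi_i(x),\qquad x\in F.$$
The noise is standard Gaussian, and all inputs and noise variables are independent. Write $p_T(y_i\mid u_i)$ for the true density. A learner $q$ supplies, for each $F$, predictive densities $q(y_i\mid u_{\le i},y_{<i})$. As with neural processes, it is scored by log-likelihood.

Let $T^g$ be the operator with rules $T_{gx}$, which is the same system observed in another region. The regret per site is
$$\operatorname{Reg}_n(q,T)=\limsup_{F\to G}\;\sup_{g\in G}\;\frac1{|F|}\,\mathbb E_{T^g}\sum_{i=1}^n\log\frac{p_{T^g}(y_i\mid u_i)}{q(y_i\mid u_{\le i},y_{<i})}.$$

**Theorem 3 (Statistical cost of broken symmetry).**

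*(i) There is a Bayesian mixture $q^*$ over decoders and fixed inputs, depending on neither $T$ nor $P$, such that every local $T$ satisfies*
$$\limsup_{n\to\infty}\frac{\operatorname{Reg}_n(q^*,T)}{\log n}\le\frac{D(T)}2 .$$

*(ii) Suppose that the rules of a local $T$ span a finite-dimensional space on which the $L^2(P)$ seminorm is a norm. Then every learner $q$, even one that depends on $T$ and $P$, satisfies*
$$\limsup_{n\to\infty}\frac{\operatorname{Reg}_n(q,T)}{\log n}\ge\frac{D(T)}2 .$$

The proof is in Appendix C. In the setting of (ii), a learner that knows the whole system except its own location has no first-order advantage over $q^*$.

## 4 Related Work

**Approximate equivariance.** The construction and the question are due to Ashman et al. (2024). They also show that the relaxed convolutions of Wang et al. (2022) and van der Ouderaa et al. (2022) are instances of it. Petrache and Trivedi (2023) bound approximation and generalisation errors under approximate symmetry. Goel et al. (2026) choose a symmetry-breaking input with a prescribed stabiliser to obtain equivariance to a subgroup. These works do not determine how many fixed inputs a given operator needs.

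**Stable parametrisation and analog compression.** The closest static result is that of Balka and Keleti (2024). They show that a compact space of upper box dimension below $k$ is a Lipschitz image of a subset of $[0,1]^k$. Their Theorem 3.4 and Corollary 4.5 contain static counterparts of our integral and supremum, and our nested quantisation follows their tree of nets. Petrova and Wojtaszczyk (2023) compare Lipschitz parametrisations with entropy numbers.

Wu and Verdú (2010) developed analog compression with regular decoders. Gutman and Śpiewak (2020) bound its rates from below by metric mean dimension, and our lower bound is a counterpart of theirs. They consider block codes, and their upper bounds involve the mean box dimension, which can be strictly larger. Our main new step is the matching upper bound, attained without error by a single equivariant decoder.

**Coding and learning.** Lemma 2 is an equivariant, worst-case form of successive refinement (Equitz and Cover, 1991). Storing information in a hierarchy of blocks comes from the theory of symbolic extensions (Boyle and Downarowicz, 2004; Downarowicz and Zhang, 2023). Band-limited coding of dynamical systems appears in Gutman and Tsukamoto (2020), who seek a continuous injective encoder where we seek a Lipschitz decoder. Theorem 3 combines Lemma 2 with standard mixture and Fano arguments (Yang and Barron, 1999). Its lower bound is related to the rate-distortion description of metric mean dimension by Lindenstrauss and Tsukamoto (2018).

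## 5 Examples

### 5.1 Unobserved Local Conditions

Suppose that $T=E_0(\cdot,a)$, where $E_0$ is an equivariant law and $a$ is a hidden field.

On a grid, let $a$ take values in a finite set $A$, as for a change point, an obstacle or a land–sea mask. Uniform continuity gives $N(F,\varepsilon)\le|A|^{|FV|}$ for a window $V$ depending on $\varepsilon$. Hence $D(T)=0$, and one input suffices.

On $\mathbb R^d$, let $a$ consist of $c$ fields of bandwidth $B_0$, such as smoothed topography, and let $E_0$ have finite sensitivity. Theorem 2 gives $D(T)\le cB_0^d$. By the same theorem, a single fixed input of any bandwidth $B>c^{1/d}B_0$ replaces all $c$ fields. Both conclusions are consistent with the early saturation observed by Ashman et al. (2024).

### 5.2 Locally Connected Layers

Let $T(u)(x)=\langle a(x),u(x)\rangle$ on $([-1,1]^c)^G$, so that $\|T_x-T_y\|=\|a(x)-a(y)\|_1$. Let $A\subset\mathbb R^c$ be compact, and suppose that $a\in A^G$ has a dense orbit. This holds almost surely for independent weights drawn from a law with support $A$.

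Then $2^{h(\varepsilon)}$ lies between the $\varepsilon$-packing and $\varepsilon$-covering numbers of $A$. Hence $D(T)$ is the upper box dimension of $A$, and every finite nonnegative value occurs. At integer values, both possibilities in Corollary 1 occur.

**Proposition 1 (Both bounds are attained).** *Let $k\ge1$, and let $\mathcal C\subset[0,1]$ consist of the numbers with base-four digits in $\{0,3\}$. For both $A=[0,1]^k$ and $A=\mathcal C^{2k}$, we have $h(\varepsilon)=k\log(1/\varepsilon)+O(1)$. As $\eta\to0$:*

*(i) if $A=[0,1]^k$, then $\Lambda_k(\eta)=\Theta(1)$ and $k(T)=k$;*

*(ii) if $A=\mathcal C^{2k}$, then $\Lambda_k(\eta)=\Theta(\log(1/\eta))$ and $k(T)=k+1$.*

The proof is in Appendix D. Thus even knowing $h$ up to an additive constant cannot remove the gap in Theorem 1 or decide the integer case.

## 6 Conclusion

For local and stable decoders, metric mean dimension determines how many fixed inputs an operator needs, how they trade against bandwidth, and how much data is needed to learn the departure from symmetry. The equivariance error determines how strongly the inputs must act.

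These results have limits. They describe a single decoder serving an unbounded domain, whereas on a finite grid a large decoder can memorise every site. The optimal fixed inputs are codes and need not resemble physical fields. We give no bound on the size or receptive field needed for a given accuracy, and we do not show that gradient descent finds these representations. Among continuous groups, we have treated only translations.

## A Proof of Lemma 2

### A.1 Tilings From One Bit

A *tiling* is a map $c\colon G\to G$ whose displacement $x\mapsto x^{-1}c(x)$ takes finitely many values. Its *tiles* are the nonempty fibres $Q=c^{-1}(y)$, with *centre* $y$ and *shape* $y^{-1}Q$. A tiling has finitely many shapes, all finite.

**Lemma 3.** *There is $z\colon G\to\{0,1\}$ with the following property. For any finite sets $W_j$ and numbers $\delta_j>0$, there are tilings $c_1,c_2,\dots$ such that $z$ determines each displacement, the tiles of $c_j$ are $(W_j,\delta_j)$-invariant, and each tile of $c_{j+1}$ is a union of tiles of $c_j$.*

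*Proof.* We first find a $z$ that determines arbitrarily invariant tilings, and then nest them.

For $G=\mathbb Z^d$, let $z(x)$ be the parity of the largest $n$ with $x\in2^n\mathbb Z^d$, and let $z(0)=0$. On $2^n\mathbb Z^d\setminus2^{n+1}\mathbb Z^d$, the function $z$ equals the parity of $n$. It takes the other value on a nonempty periodic subset of $2^{n+1}\mathbb Z^d$. So once $2^n\mathbb Z^d$ has been located, a bounded window locates $2^{n+1}\mathbb Z^d$. By induction, $z$ determines all the dyadic tilings.

For general $G$, we use two results.

- There is a nonempty closed invariant $Y\subset\{0,1\}^G$ on which $G$ acts freely (Gao et al., 2009).
- Every free action of a countably infinite amenable group on a zero-dimensional compact metrisable space $Y$ is almost finite (Glasner and Liu, 2026, Theorem E; for elementary amenable groups, Kerr and Naryshkin, 2021). By Kerr (2020, Theorem 10.2), this means that for every $(W,\delta)$ there is a finite clopen partition $Y=\bigsqcup_i\bigsqcup_{s\in S_i}sO_i$ with each $S_i^{-1}$ being $(W,\delta)$-invariant.

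Fix $z\in Y$. After translating each $O_i$, we may assume that $e\in S_i$. Put $c(x)=xs$ when $x^{-1}z\in sO_i$. The partition is clopen, so $z$ determines the displacement. The tiles are the sets $yS_i^{-1}$ with $y^{-1}z\in O_i$.

To nest the tilings, suppose that the displacements of $c_j$ lie in a finite symmetric set $W\ni e$. Take a tiling $c'$ determined by $z$ with $(W\cup W_{j+1},\delta)$-invariant tiles, and put $c_{j+1}=c'\circ c_j$. Its displacement is determined by $z$, and its tiles are the nonempty sets $Q=c_j^{-1}(Q')$, for $Q'$ a tile of $c'$. We have
$$Q\subset Q'W,\qquad Q'\setminus Q\subset(Q'W\setminus Q')W.$$
Hence $|Q\triangle Q'|\le(1+|W|)\delta|Q'|$. For small enough $\delta$, every $Q$ is $(W_{j+1},\delta_{j+1})$-invariant. ∎

### A.2 The Code

Call the tiles of $c_j$ the tiles of *level* $j$. Sufficiently invariant subsets of an infinite group are large. We may therefore choose the tilings so that every level-$j$ tile $Q$ satisfies
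$$\log N(Q,\varepsilon_j)\le(h_j+1)|Q|,\qquad|Q|\ge j2^j. \tag{5}$$
Below, every choice on a tile is made by a fixed rule in coordinates relative to its centre. No choice depends on absolute position.

**Step 1: nested quantisation.** For each level-$j$ shape $S$, choose at most $2^{(h_j+1)|S|}$ patterns, called *codewords*, and assign to every pattern of shape $S$ a codeword within $\varepsilon_j$. This is possible by (5).

Suppose that a function $G\to K$ restricts to a pattern on each level-$j$ tile. Let $\Pi_j$ replace each restriction by its assigned codeword. A pattern restricts to a pattern on every subtile, so these maps can be composed. With $\omega(x)=T_x$, put
$$\tau_j^{(n)}=\Pi_j\Pi_{j+1}\cdots\Pi_n\omega,\qquad n\ge j.$$
For fixed $j$, these functions take values in one finite set. Pass to a diagonal subsequence along which every $\tau_j^{(n)}(x)$ is eventually constant, and call the limits $\tau_j(x)$. Then $\tau_j$ is a codeword on each level-$j$ tile, and
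$$\tau_j=\Pi_j\tau_{j+1},\qquad\|\tau_j(x)-T_x\|\le\sum_{i\ge j}\varepsilon_i=2\varepsilon_j .$$

For a level-$j$ tile $Q$ and $1\le i\le j$, let $C_i(Q)$ be the set of level-$j$ codewords on $Q$ that $\Pi_i\cdots\Pi_{j-1}$ maps to $\tau_i|_Q$. For $i=j$, this composition is the identity. Let $C_0(Q)$ be the set of all level-$j$ codewords on $Q$. Then
$$\{\tau_j|_Q\}=C_j(Q)\subset\dots\subset C_0(Q),\qquad\log|C_0(Q)|\le(h_j+1)|Q|. \tag{6}$$

**Step 2: the schedule.** Stage $i$ of the code will describe $\tau_i$ given $\tau_{i-1}$, on tiles of a later level $J(i)$. Set $b_0=1$ and $J(0)=0$. For $j=1,2,\dots$, let $j^-$ be the largest $i\in\{0,\dots,j-1\}$ with $J(i)<j$, and put
$$b_j=b_{j^-}+\lceil h_j\rceil+2 .$$
Then choose $J(j)>J(j-1)$ so large that $\gamma_{J(j)}\ge b_j$.

Both $j^-$ and $h_j$ are nondecreasing in $j$, so by induction $b_j$ is too. If $j^-\ge1$, then $b_{j^-}\le\gamma_{J(j^-)}\le\gamma_j$. Otherwise $b_{j^-}=1$. In both cases, $b_j\le h_j+\gamma_j+4$. Finally, the definition of $j^-$ and the inequality $J(j)\ge j$ give
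$$j^-<i\le j\quad\Longrightarrow\quad i\le j\le J(i). \tag{7}$$

**Step 3: messages suited to many later levels.** Let $R$ be a tile of level $J(i)$. For each $j\in\{i,\dots,J(i)\}$, define a distribution $\mu_j$ on functions $R\to K$ as follows. On each level-$j$ tile $Q\subset R$, independently draw a uniform element of $C_{i-1}(Q)$ and apply $\Pi_i\cdots\Pi_{j-1}$. Then
$$\mu_j(\tau_i|_R)=\prod_{Q\subset R}\frac{|C_i(Q)|}{|C_{i-1}(Q)|}.$$
Let $\mu$ be the average of these distributions, of which there are at most $J(i)$. It has finite support. It depends only on the tilings inside $R$ and, when $i>1$, on $\tau_{i-1}|_R$.

By Kraft's inequality, the support of $\mu$ has a prefix-free binary code with lengths $\lceil-\log\mu\rceil$. The stage-$i$ *message* of $R$ is the word assigned to $\tau_i|_R$. By (5), we have $1+\log J(i)\le J(i)\le2^{-i}|R|$. So, simultaneously for all $j\in\{i,\dots,J(i)\}$, the message has length at most
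$$2^{-i}|R|+\sum_{Q\subset R\text{ of level }j}\log\frac{|C_{i-1}(Q)|}{|C_i(Q)|}. \tag{8}$$

**Step 4: total length.** We claim that, inside any tile $R$ of level $J(j)$, the messages of stages $1,\dots,j$ have total length at most $(b_j-1)|R|$.

By induction and nesting, the stages $i\le j^-$ contribute at most $(b_{j^-}-1)|R|$. For all remaining stages, (7) allows us to apply (8) with the same level $j$. The logarithms then telescope on every level-$j$ tile. By (6), these stages contribute at most
$$|R|\sum_{i\ge1}2^{-i}+\sum_{Q\subset R\text{ of level }j}\log|C_{j^-}(Q)|\le(h_j+2)|R|.$$
Adding the two contributions proves the claim.

**Step 5: writing and reading.** Regard bit $p$ of $\beta(x)$ as a cell $(x,p)$. Write $z(x)$ in cell $(x,1)$.

At stage $j$, in each tile $R$ of level $J(j)$, list the cells $R\times\{2,\dots,b_j\}$ in a fixed order. Write the message of $R$ into the first vacant cells of this list. The occupied cells hold only earlier messages of tiles inside $R$, so Step 4 guarantees enough room. Cells that are never used receive $0$.

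Now suppose that we are given the first $b_j$ bits on such a tile $R$, together with the tiles of levels at most $J(j)$ inside it and their centres. We recover $\tau_1,\dots,\tau_j$ on $R$ in turn. After the stages before $i$ have been read, we know the prefix-free codes of stage $i$ and which cells were vacant when that stage began. As $b_i\le b_j$, we can read those cells in order until each message ends. This recovers $\tau_i$ and the cells used at stage $i$.

The tile $R$ containing $x$ lies in a bounded window around $x$. The first bit determines all the required tilings relative to $x$. Hence the first $b_j$ bits determine $\tau_j$. ∎

## B Proof of Theorem 2

**Necessity.** Suppose that $T=E(\cdot,t)$ with sensitivity at most $L$, where $0<L<\infty$. Fix $B'>B$. By the oversampling formula, there is a Schwartz function $\chi$ such that
$$s(x)=\sum_{n\in\mathbb Z^d}s(n/B')\,\chi(B'x-n)\qquad\text{for all }s\in\mathcal Z_{k,B}.$$
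The sums $\sum_n|\chi(x-n)|$ are bounded by a constant $C_0$ and have uniformly small tails.

The proof of Lemma 1 applies with compact windows. Use it with $r=\varepsilon/(2L)$ and $\delta=\varepsilon/2$ to obtain $V$. For a cube $F$, quantise the samples $t(x+n/B')$ into intervals of length $r/(2C_0)$, for all $n/B'$ within a large fixed distance of $F+V$. This fixes $t(x+\cdot)$ on $F+V$ to within $r$, and hence fixes the pattern at $x$ to within $\varepsilon$.

There are $(1+o(1))B'^d|F|$ sample points. Thus $h(\varepsilon)\le kB'^d\log(1+4C_0L/\varepsilon)$ and $D(T)\le kB'^d$. Let $B'$ decrease to $B$.

**Sufficiency.** Choose $B_1<B$ with $kB_1^d>D(T)$, and rescale space so that $B_1=1$. Since $D(T)$ scales as a density, we now have $B>1$ and $D(T)<k$. Below, $C$ denotes constants independent of the points and fields being compared.

*A lattice code.* For $n\in\mathbb Z^d$, consider the function $(w,u)\mapsto T_{n+w}(u)$ on $[0,1]^d\times\mathcal U$. These functions form a totally bounded family of rules indexed by $\mathbb Z^d$, with entropy at most $h$. The construction of (3) uses only the family of rules. With $m=\infty$, it gives $t^0\in\mathcal Z_k$ and a pseudometric $\rho$ of the form (2) such that
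$$\|T_{n+w}-T_{n'+w}\|\le8\rho\big(t^0(n+\cdot),t^0(n'+\cdot)\big)\qquad\text{for all }w\in[0,1]^d. \tag{9}$$
If the family is constant, take $t^0=0$ and $\rho=0$. We use formula (2) for arbitrary $\mathbb R^k$-valued sequences.

*Interpolation.* Fix $1<B_2<B$. Let $\psi$ be a real Schwartz function with spectrum in $[-B_2/2,B_2/2]^d$, equal to $1$ at the origin and $0$ at all other lattice points. A product of sinc functions times a narrow-band Schwartz function will do. Then $t^1=\sum_nt^0(n)\psi(\cdot-n)$ is bounded and Lipschitz, and it interpolates $t^0$.

The decoder must also locate the lattice, for which we use the remaining bandwidth. Choose $f$ and a positive integer $q$ with $B_2/2<f<f+1/q<B/2$. Put
$$t(x)=\frac12+\alpha\Big(t^1(x)+\sum_{l=1}^d\;\sum_{\nu\in\{f,\,f+1/q\}}\cos(2\pi\nu x_l)\Big),$$
where scalars are added to every channel and $\alpha>0$ is small enough that $t\in\mathcal Z_{k,B}$.

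The spectra of $\frac12+\alpha t^1$ and of the individual exponentials are disjoint compact sets. Convolution with Schwartz kernels therefore separates them. This gives an affine map $H$ that commutes with translations, and linear functionals $\ell_{l,\nu}$, such that
$$Ht=t^1,\qquad\ell_{l,\nu}(t(x+\cdot))=\exp(2\pi i\nu x_l).$$
On $\mathcal Z_{k,B}$, these maps are Lipschitz in the supremum norm and continuous under locally uniform convergence. Hence
$$\tilde\rho(s,s')=\sum_{l,\nu}|\ell_{l,\nu}(s)-\ell_{l,\nu}(s')|+\sup_{w\in[0,1]^d}\rho\big((Hs)(\cdot-w)|_{\mathbb Z^d},\,(Hs')(\cdot-w)|_{\mathbb Z^d}\big)$$
is a continuous pseudometric with $\tilde\rho(s,s')\le C\|s-s'\|$.

*Decoding.* Let $r=\tilde\rho(t(x+\cdot),t(y+\cdot))$. Dividing the two exponentials in coordinate $l$ and taking the $q$th power gives
$$|\exp(2\pi i(x_l-y_l))-1|\le qr.$$
So there is $y'\in x+\mathbb Z^d$ with $|y'-y|\le Cr$. Write $x=n+w$ and $y'=n'+w$, with $n,n'\in\mathbb Z^d$ and $w\in[0,1]^d$.

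For $v\in\mathbb Z^d$, we have $t^0(n+v)=t^1(x-w+v)$, while $t^0(n'+v)$ is within $Cr$ of $t^1(y-w+v)$. The right side of (9) is therefore at most $Cr$. Also $\|T_{y'}-T_y\|\le Cr$, since the rules are Lipschitz in position. Thus $\|T_x-T_y\|\le C_1r$ for a constant $C_1$. As in (4),
$$\varphi(u,s)=\inf_{y\in\mathbb R^d}\big[T_y(u)+C_1\tilde\rho(s,t(y+\cdot))\big]$$
defines an exact decoder of finite sensitivity. ∎

## C Proof of Theorem 3

**Part (i).** For each $b\ge1$, fix a countable uniformly dense family of decoders with $b$ inputs, each depending on finitely many coordinates of the fixed inputs. In the main example, ReLU group CNNs with rational weights will do. Give every decoder in these families positive prior mass. Given the decoder, let all coordinates of the fixed inputs be independent fair bits. Let $q^*$ be the posterior predictive.

Suppose first that $\Delta>0$. Apply Lemma 2 with $\gamma_j=\log j$, and let $t$ consist of the first $b_j$ bits of $\beta$. These determine $\tau_j$ through a finite window. Assign arbitrary rules to the binary windows that do not occur, and interpolate multilinearly. This gives a decoder within $2\varepsilon_j$ of $T$.

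Some decoder in our family is therefore within $3\varepsilon_j$ of $T$. Let $\pi>0$ be its prior mass and $V\ni e$ its window. The same decoder with $g^{-1}t$ is within $3\varepsilon_j$ of $T^g$.

The product of the predictive densities of $q^*$ is the mixture density. It is thus at least $\pi2^{-b_j|FV|}$ times the density of this one model. The Kullback–Leibler divergence from the truth to this model is at most $n|F|(3\varepsilon_j)^2/(2\ln2)$. Dividing by $|F|$ and letting $F\to G$ gives
$$\operatorname{Reg}_n(q^*,T)\le b_j+7n\varepsilon_j^2\le h_j+\log j+4+7n\varepsilon_j^2 .$$
Taking $j=\lceil\frac12\log n\rceil$ proves the claim. If $\Delta=0$, the same argument with one constant bit and an arbitrarily accurate decoder gives regret at most $1$.

**Part (ii).** Let $m$ be the dimension of the span of the rules, and fix $p\in(0,1)$. At each site, let $\widehat T_x$ be a least-squares estimate in this span, based on $(x^{-1}u_i,y_i(x))_{i\le n}$.

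By invariance of $P$, the joint law of the design and noise does not depend on $x$ or $g$. The empirical Gram matrix converges to a positive definite matrix, and the empirical correlations of the noise with a basis have variance $O(1/n)$. Hence there is $C_p>0$ such that, for all large $n$ and with $\varepsilon=C_p/\sqrt n$,
$$\mathbb P_{T^g}\big(\|\widehat T_x-T_{gx}\|>\varepsilon\big)\le p\qquad\text{for all }x,g.$$

Let $\Gamma\subset G$ be a maximal set whose patterns of shape $F$ are pairwise more than $2\varepsilon$ apart. It is finite, and $|\Gamma|\ge N(F,4\varepsilon)$. Draw $g$ uniformly from $\Gamma$ and generate the data from $T^g$.

By a volume comparison, $K$ has an $\varepsilon$-net with at most $(1+2\Delta/\varepsilon)^m$ points. Let $W_x$ be a blank symbol if $\|\widehat T_x-T_{gx}\|\le\varepsilon$, and otherwise a net point within $\varepsilon$ of $T_{gx}$. The data and $(W_x)_{x\in F}$ locate the pattern to within $\varepsilon$, so together they identify $g$. The conditional entropy of $g$ therefore satisfies
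$$\mathrm H(g\mid\text{data})\le\sum_{x\in F}\mathrm H(W_x)\le|F|\big(1+pm\log(1+2\Delta/\varepsilon)\big).$$

A learner's total expected regret is the Kullback–Leibler divergence from the law of the data to a law that does not depend on $g$. Its average over $g$ is at least the mutual information $\log|\Gamma|-\mathrm H(g\mid\text{data})$. Letting $F\to G$ gives
$$\operatorname{Reg}_n(q,T)\ge h(4\varepsilon)-1-pm\log(1+2\Delta/\varepsilon).$$
Since $h$ is monotone, the upper limit defining $D(T)$ is unchanged along the sequence $4C_p/\sqrt n$. Thus
$$\limsup_{n\to\infty}\frac{\operatorname{Reg}_n(q,T)}{\log n}\ge\frac{D(T)-pm}2 .$$
Let $p\to0$. ∎

## D Proof of Proposition 1

For both sets, the packing and covering numbers are of order $\varepsilon^{-k}$, which gives the estimate for $h$. For (i), take $t=a$ and $E(u,t)(x)=\langle t(x),u(x)\rangle$, which has sensitivity $k$. The lower bounds follow from Theorem 1 and Corollary 1.

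For (ii), Theorem 1 gives $\Lambda_k(\eta)=O(\log(1/\eta))$, and Corollary 1 gives $k\le k(T)\le k+1$. It remains to show that, for every $m\ge1$, a decoder with $k$ inputs and error $\eta\le4^{-m-1}$ has sensitivity $L\ge3m/4-1$. We may assume that $L<\infty$, and $L>0$ because $\Delta>2\eta$.

Fixing the first $j$ digits of every coordinate divides $A$ into cells of level $j$. Each has $4^k$ children, and distinct cells of level $j$ are at least $2\cdot4^{-j}$ apart. Put $r_j=4^{-j}/L$. By (1) and Lemma 1 with $\delta=4^{-m-1}$, there is one finite $V\ni e$ such that, for all $j\le m$,
$$\max_{v\in V}|t(xv)-t(yv)|\le r_j\quad\Longrightarrow\quad a(x)\text{ and }a(y)\text{ lie in the same cell of level }j. \tag{10}$$

Fix a finite $F$, put $n=k|FV|$, and let $I=(0,1)^n$. For an assignment $w$ of level-$j$ cells to the points of $F$, define
$$X_w=\big\{(t(xg))_{g\in FV}\;:\;x\in G,\ a(xg)\in w_g\text{ for all }g\in F\big\}\subset[0,1]^n .$$
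Every $X_w$ is nonempty because the orbit of $a$ is dense. By (10), the open sets $X_w+r_jI$ are pairwise disjoint as $w$ ranges over the assignments of level $j\le m$.

Let $v_j=\min_w\operatorname{vol}(X_w+r_jI)^{1/n}$. Each $w$ has $4^{k|F|}$ children $w'$, and
$$X_w+r_jI\;\supset\;\Big(\bigcup_{w'}(X_{w'}+r_{j+1}I)\Big)+\tfrac34r_jI .$$
The Brunn–Minkowski inequality gives
$$v_j\ge4^{|F|/|FV|}\,v_{j+1}+\tfrac34r_j\qquad(0\le j<m).$$
Since $v_0\le1+1/L$, iterating and multiplying by $L$ yields
$$L+1\ge\frac34\sum_{j=0}^{m-1}4^{\,j(|F|/|FV|-1)} .$$
As $F\to G$, the right side tends to $3m/4$. ∎
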